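\documentclass[12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Private Summation with a Clear Message:\\ The Exact Number of Anonymous Messages for Central Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffling lets an untrusted server add the inputs of $n$ users under $(\eps,\delta)$-differential privacy as accurately as a trusted curator. For real numbers, the protocol of Balle, Bell, Gasc\'on and Nissim does this with one message in the clear and $O(1+\log(1/\delta)/\log n)$ anonymous messages per user. We determine exactly how many anonymous messages per user are needed, in the worst case, when a clear channel is available. Fix $\eps>0$ and a dimension $d$, let $n\to\infty$, and let $\delta\to0$ with $\delta\ge\exp(-n^{\alpha})$, where $\alpha=\alpha(d)>0$. For inputs in $[0,1]^d$ the answer is
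\[
\max\{2,\lfloor d/2\rfloor+1\}\enspace.
\]
This many anonymous messages, and one clear message that is independent of the input, give the mean squared error of the Laplace mechanism up to an additive $o(1)$. With fewer, the error is unbounded for every analyzer, even after unlimited interaction in the clear before the shuffle. In particular, two anonymous messages are necessary and sufficient for real summation. Without a clear channel, our bounds determine the number of messages up to one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Ishai et al.~\cite{ikos} observed that $n$ users can reveal the sum of their inputs, and almost nothing else, by sending additive shares of them over an anonymous channel. Balle et al.~\cite{improved} and Ghazi et al.~\cite{gmpv} proved that the number of shares can be made smaller as the crowd grows. For a group of size $m$ and statistical security $2^{-\sigma}$, the protocol of~\cite{improved} uses
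\begin{equation}\label{eq:old}
\left\lceil\frac{2\sigma+\log_2 m}{\log_2 n-\log_2 e}+1\right\rceil
\end{equation}
anonymous messages per user, and at least three. It also uses one message sent in the clear, whose job is to make the inputs random.

The main application is to the shuffle model of differential privacy~\cite{cheu}. Users who hold numbers in $[0,1]$ can round them, add shares of Laplace noise, and sum securely in a group of size $\Theta(n^{3/2})$. This gives the accuracy of a trusted curator~\cite{multi}. For $\delta=1/n$, the count~\eqref{eq:old} is then five. For vectors in $[0,1]^d$ it is about $3d/2+2\log_n(1/\delta)+1$. Since anonymity is the costly resource in this model, one would like to know the least number of anonymous messages that gives central accuracy.

Earlier work leaves a gap. Secure summation needs $\Omega(\sigma/\log(\sigma n))$ messages~\cite{gmpv}, so it does not give a constant number for negligible $\delta$. Ghazi et al.~\cite{gkmps} approach the Laplace mechanism with $1+o(1)$ messages per user \emph{in expectation}, but the users who supply the noise send many. On the negative side, suppose all users run the same randomizer and nothing is sent in the clear. Then one message forces mean squared error $\Omega(n^{1/3})$ for real inputs~\cite{blanket}, and $\Omega(\log n)$ for bits when $\delta=n^{-\Omega(1)}$~\cite{gkmp}. For vectors in the Euclidean ball, Asi et al.~\cite{asi} showed that optimal error requires $\Omega(\min\{n\eps^2,d\}/\log n)$ messages, a bound aimed at high dimension.

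We close the gap in the setting of~\cite{improved}, where a clear message is allowed. In any fixed dimension $d$, for fixed $\eps$ and $\exp(-n^{\alpha})\le\delta=o(1)$, the least number is $\max\{2,\lfloor d/2\rfloor+1\}$. It does not depend on $\delta$ in this range. The transition is abrupt: at this number we match the Laplace mechanism including its constant, and below it no bounded error is possible. These results are asymptotic in $n$, and we have not tried to obtain practical constants.

Our protocol keeps the randomizing clear message of~\cite{improved} but drops the uniform shares. Each anonymous message carries a different block of the binary digits of the masked input, and a coin flip moves one power of two between two of the messages. The server learns the exact sum. The coins of the crowd hide any sum-preserving change to a small set of inputs, up to a factor $1+o(1)$ and a negligible additive error. This is weaker than statistical security, but it is all that differential privacy needs.

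Several ingredients come from earlier work. Masking a histogram with zero-sum noise that generates a suitable lattice is the method of~\cite{gkmps}. There the noise travels in additional messages, whereas here it comes from the choice of how to split a value. Our analysis reduces to connectivity in a random graph, as does that of~\cite{improved}, although the graph is different. The lower bound for $d\ge2k$ refines the attack of~\cite{asi}, which tries to decode every $k$-subset of the messages. We make it sensitive to $\delta$, which is needed to settle the critical dimension $d=2k$. The lower bound for $d=k=1$ uses stable polynomials~\cite{wagner} and the exchange of alternating paths between two matchings, familiar from work on the permanent~\cite{js}.

\section{Preliminaries}
\label{sec:prelims}

We write $\Pr$, $\Ex$ and $\Var$ for probability, expectation and variance, $\|\cdot\|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the standard basis of $\Z^d$. Logarithms without a base are natural. The parameters $d,k,\eps,\eta$ are constants, and asymptotic notation may depend on them.

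We write $U\approx_{\eps,\delta}U'$ if $\Pr[U\in E]\le e^\eps\Pr[U'\in E]+\delta$ for every event $E$, and the same holds with $U$ and $U'$ exchanged. This relation is preserved by post-processing and by taking mixtures. If $U_{t-1}\approx_{\eps_t,\delta_t}U_t$ for $t\in[J]$, then
\begin{equation}\label{eq:chain}
U_0\approx_{\eps,\delta}U_J\qquad\text{for}\qquad \eps=\sum_t\eps_t,\quad \delta=e^{\eps}\sum_t\delta_t\enspace.
\end{equation}

A \emph{protocol with $k$ anonymous messages} has two stages. First the users and the server talk in the clear, for any number of rounds. The transcript $\tau$ of this stage includes all public coins and the coins of the server. Then each user submits at most $k$ messages to a shuffler, and the server receives their multiset $H$. Users may run different programs, their private coins are independent, and messages and transcripts range over countable sets. By padding we may assume that everyone submits exactly $k$ messages. A protocol with $k$ parallel shufflers is a special case, in which each message is tagged with the index of its shuffler.

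The protocol is \emph{$(\eps,\delta)$-private} if the views $(\tau,H)$ on any two input tuples differing in one user are related by $\approx_{\eps,\delta}$. Its \emph{mean squared error} (MSE) is the supremum over $\vec x\in([0,1]^d)^n$ of $\Ex\|\mech{A}(\tau,H)-\sum_ix_i\|^2$, where the analyzer $\mech{A}$ is an arbitrary function. Our benchmark is the Laplace mechanism~\cite{dmns}, which adds noise of scale $d/\eps$ to each coordinate and has MSE $2d^3/\eps^2$.

Let $Y_i$ be the multiset submitted by user $i$. On fixed inputs, the probability of $(\tau,Y_1,\dots,Y_n)$ is a function of $\tau$ times a product of $n$ factors, the $i$th of which depends only on $(\tau,x_i,Y_i)$. We will use the following consequence repeatedly: \emph{if the inputs $X_i$ are independent, then the pairs $W_i=(X_i,Y_i)$ are independent given $\tau$.}

\section{Our results}
\label{sec:results}

Let $k_d=\max\{2,\lfloor d/2\rfloor+1\}$.

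\begin{theorem}[Exact number of messages]\label{thm:main}
For every $d\ge1$ there is $\alpha>0$ with the following property. Fix $\eps>0$ and let $\delta=\delta(n)\to0$ with $\delta\ge\exp(-n^\alpha)$. There are $(\eps,\delta)$-private protocols for summation on $[0,1]^d$ with $k$ anonymous messages and MSE bounded as $n\to\infty$ if and only if $k\ge k_d$. For $k=k_d$ the MSE can be made $2d^3/\eps^2+o(1)$.
\end{theorem}

The upper bound comes from a protocol that sums integer vectors exactly. Let $k\ge2$ and $P=2^b$, and suppose user $i$ holds $z_i\in\Z^d$ with $\|z_i\|_\infty\le P$. We call the elements of
\[
L=\{2^te_c:\ 0\le t\le b,\ c\in[d]\}
\]
\emph{labels}. Divide the $db$ labels with $t<b$ into $k$ classes whose sizes differ by at most one, and let $D_j$ be the set of subset sums of class $j$. Every point of $\{0,\dots,P-1\}^d$ can be written in exactly one way as $c_1+\dots+c_k$ with $c_j\in D_j$, and all such sums lie in this box. The alphabet of shuffler $j$ is the sumset
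\[
A_j=D_j+(L\cup\{0\})+P\cdot\{-5,\dots,5\}^d\enspace.
\]

\begin{definition}
A \emph{move} consists of distinct indices $j,j'\in[k]$, a label $g$, an element $a$ with $a,a+g\in A_j$, and elements $c_l\in D_l$ for all $l\ne j$. Its \emph{total} is $a+g+\sum_{l\ne j}c_l$. Its two \emph{outcomes} are the $k$-tuples obtained by placing $a$ in position $j$ and $c_l$ in each position $l\ne j$, and then adding $g$ either to position $j$ or to position $j'$.
\end{definition}

In the \emph{digit protocol}, user $i$ acts as follows.
\begin{enumerate}
\item Draw $u_i$ uniformly from $\{-9P,\dots,9P\}^d$, send it in the clear, and set $v_i=z_i+u_i$.
\item If some move has total $v_i$, choose such a move uniformly and select one of its outcomes with a fair coin.
\item Otherwise write $v_i=c_1+\dots+c_k+Pt$ with $c_j\in D_j$ and $t\in\{-10,\dots,10\}^d$, and select the tuple $(c_1+P\lfloor t/2\rfloor,\ c_2+P\lceil t/2\rceil,\ c_3,\dots,c_k)$, rounding coordinatewise.
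\item Send the $j$th entry of the selected tuple to shuffler $j$, for each $j\in[k]$.
\end{enumerate}
The server adds all anonymous messages and subtracts all clear ones, which always gives $\sum_iz_i$. We denote its view by $\mech{V}(\vec z)$.

\begin{theorem}[Exact summation]\label{thm:exact}
Fix $d\ge1$, $k\ge2$ and $\eta\in(0,1]$, and put $\alpha_0=\eta/(32k)$. Let $n$ be sufficiently large and let $P$ be the largest power of two with $P^d\le n^{k-\eta}$. If $\vec z$ and $\vec z\,'$ have the same sum and differ in at most $n^{\alpha_0}$ users, then
\[
\mech{V}(\vec z)\approx_{\gamma,\delta_0}\mech{V}(\vec z\,')\qquad\text{for}\qquad\gamma=n^{-\alpha_0},\quad\delta_0=\exp(-n^{\alpha_0})\enspace.
\]
Each anonymous message has at most $\log_2n$ bits.
\end{theorem}

\begin{corollary}\label{cor:laplace}
For every $d$ there is $\alpha>0$ such that, for every fixed $\eps>0$ and all sufficiently large $n$, there is an $(\eps,\exp(-n^\alpha))$-private protocol for summation on $[0,1]^d$ with MSE at most $2d^3/\eps^2+n^{-\alpha}$. It is non-interactive and all users run the same program. Each user sends $k_d$ anonymous messages and one input-independent clear message, all of $O(\log n)$ bits.
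\end{corollary}

The matching lower bounds hold in the full model of Section~\ref{sec:prelims}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $d,k\ge1$ and $\eps>0$. There is $c>0$ such that, for all sufficiently large $n$ and all $\delta\in[e^{-n},c]$, every $(\eps,\delta)$-private protocol for summation on $[0,1]^d$ with $k$ anonymous messages satisfies the following.
\begin{enumerate}
\item[(a)] If $d\ge2k$, its MSE is at least $c\,n^{1-2k/d}\,(\log(1/\delta))^{2/d}$.
\item[(b)] If $d=k=1$, its MSE is at least $c\log(1/\delta)$, even on inputs in $\{0,1\}$.
\end{enumerate}
\end{theorem}

The server uses the clear messages only through their sum, so they can be sent through one more shuffler instead. Thus, in the usual shuffle model with identical randomizers and no clear channel, and for the parameters of Theorem~\ref{thm:main}, the least number of messages is $k_d$ or $k_d+1$. For real numbers, three messages per user always suffice. We do not determine which of the two values is correct in that model.

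\section{The proofs}
\label{sec:proofs}

Section~\ref{sec:outline} derives Theorems~\ref{thm:main} and~\ref{thm:exact} from the statements that follow it. The two lemmas behind Theorem~\ref{thm:exact} are in Sections~\ref{sec:shifts} and~\ref{sec:graph}. Section~\ref{sec:laplace} proves Corollary~\ref{cor:laplace}, and Sections~\ref{sec:counting} and~\ref{sec:single} prove the two parts of Theorem~\ref{thm:lower}.

\subsection{Proof outline}
\label{sec:outline}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:laplace} handles $k\ge k_d$, and we may take $\alpha\le1$. If $1\le k<k_d$, then either $d\ge2k$ or $d=k=1$. In both cases Theorem~\ref{thm:lower} shows that the MSE tends to infinity. The case $k=0$ is contained in the case $k=1$.
\end{proof}

For the digit protocol we regard $H$ as an integer vector indexed by pairs $(j,a)$ with $a\in A_j$, and write $\one_{j,a}$ for the unit vectors. The \emph{value} of a vector $w$ is $\sum_{j,a}w_{j,a}\,a\in\Z^d$. For a label $g$ and $a,a+g\in A_j$, define the \emph{edge}
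\[
\Delta(j,a,g)=\one_{j,a+g}-\one_{j,a}\enspace,
\]
which has value $g$. An \emph{elementary shift} is a vector $\pm(\Delta(j,a,g)-\Delta(j',c,g))$ with $j\ne j'$ and $c\in D_{j'}$. This is exactly the difference between the two outcomes of a move. Put $\theta=\eta/k\le1/2$ and $\beta=\theta/4$, so that $\alpha_0=\beta/8$. By the choice of $P$,
\begin{equation}\label{eq:sizes}
|L|=O(\log n),\qquad|D_j|=\Theta(n^{1-\theta}),\qquad|A_j|=O(n^{1-\theta}\log n)\enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The bound on the message length follows from~\eqref{eq:sizes}. Let $I$ be the set of users whose inputs differ. Give each of them the same offset $u_i$ in both executions, and condition on these offsets and on their messages in both executions. Let $F$ and $F'$ be the two histograms of those messages. They have the same value, and each has $|I|$ messages in every shuffler. Lemma~\ref{lem:shifts} says that $F-F'$ is a sum of $J=O(n^{\alpha_0}\log n)$ elementary shifts.

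Let $\vec u$ and $H_0$ be the offsets and the histogram of the users outside $I$, of whom there are at least $n/2$. Lemma~\ref{lem:graph} says that for every elementary shift $w$,
\[
(\vec u,H_0+w)\approx_{\gamma_1,\delta_1}(\vec u,H_0)\qquad\text{with}\qquad\gamma_1=n^{-\beta/3},\quad\delta_1=\exp(-\Omega(n^{\beta/3}))\enspace.
\]
The relation persists if a fixed vector is added to both histograms. Hence~\eqref{eq:chain} relates $(\vec u,H_0+F)$ and $(\vec u,H_0+F')$ with parameters $J\gamma_1$ and $Je^{J\gamma_1}\delta_1$. Since $2\alpha_0<\beta/3$, these are at most $\gamma$ and $\delta_0$ for large $n$. Averaging over the conditioning finishes the proof.
\end{proof}

\subsection{Reduction to elementary shifts}
\label{sec:shifts}

\begin{lemma}\label{lem:shifts}
If two histograms $F$ and $F'$ have the same value and each has $K$ messages in every shuffler, then $F-F'$ is a sum of $O(K\log n)$ elementary shifts.
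\end{lemma}

\begin{proof}
Let $a=c+h+Pt\in A_j$, where $c\in D_j$ and $h\in L\cup\{0\}$. We can walk from $0$ to $a$ inside $A_j$ by adding the labels that make up $c$ one at a time, then taking steps $\pm Pe_1,\dots,\pm Pe_d$, and finally adding $h$. So $\one_{j,a}-\one_{j,0}$ is a signed sum of at most $db+5d+1$ edges. The terms $\one_{j,0}$ cancel in $F-F'$, which is therefore a signed sum of $J_0=O(K\log n)$ edges.

Write $\Delta_g=\Delta(1,0,g)$. An edge $\Delta(j,a,g)$ differs from $\Delta_g$ by one elementary shift if $j\ne1$. If $j=1$ it differs by two, by way of $\Delta(2,0,g)$. After subtracting at most $2J_0$ elementary shifts from $F-F'$, we are left with a vector $\sum_gn_g\Delta_g$ with integer coefficients and $\sum_g|n_g|\le J_0$. Elementary shifts have value zero, so $\sum_gn_gg=0$.

Suppose that some coefficient is nonzero, and choose $g=2^te_c$ with $n_g\ne0$ and $t$ minimal. The $c$th coordinate of $\sum_gn_gg=0$ shows that $t<b$ and that $n_g$ is even. Since $0,g,2g\in A_1$, we have $\Delta_{2g}=\Delta_g+\Delta(1,g,g)$. Thus two elementary shifts replace $\pm2\Delta_g$ by $\pm\Delta_{2g}$, where we take the sign of $n_g$. This lowers $\sum_g|n_g|$ by at least one and keeps the value zero. After at most $J_0$ such steps nothing is left.
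\end{proof}

\subsection{Short walks in a random bipartite graph}
\label{sec:graph}

There may be far more elementary shifts than users, so a given shift is typically not available to any single user. We build it from the coins of a bounded number of users, in many disjoint ways.

\begin{lemma}\label{lem:graph}
Consider a set of at least $n/2$ users with arbitrary fixed inputs, with offsets $\vec u$ and histogram $H_0$. For every elementary shift $w$ we have $(\vec u,H_0+w)\approx_{\gamma_1,\delta_1}(\vec u,H_0)$, where $\gamma_1=n^{-\beta/3}$ and $\delta_1=\exp(-\Omega(n^{\beta/3}))$.
\end{lemma}

\begin{proof}
By translation and symmetry we may assume $w=\Delta(j,a^*,g)-\Delta(j',c^*,g)$. Form a bipartite multigraph with sides $V=\{a:a,a+g\in A_j\}$ and $V'=D_{j'}$. A user who chooses a move with indices $j,j'$ and label $g$ contributes a \emph{link} between $a\in V$ and $c_{j'}\in V'$. Think of that user's coin as placing a token on one end of the link. A token on $a\in V$ adds $\Delta(j,a,g)$ to $H_0$, and a token on $c\in V'$ adds $\Delta(j',c,g)$. The rest of the user's contribution does not depend on the coin.

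\emph{Every link is likely enough.} At most $R=k^2|L|(|L|+1)11^d=O(\log^2n)$ moves have any given total. Indeed, write $a+g=c_j+h+Pt$ as in the definition of $A_j$. Once the two indices, the label, $h$ and $t$ are chosen, the total determines $c_1+\dots+c_k$, and hence the move.

Elements of $A_j$ have $\ell_\infty$ norm at most $7P$, so totals of moves have norm at most $8P$. Whatever $z_i$ is, $v_i$ takes each value of norm at most $8P$ with probability $(18P+1)^{-d}$. Each user therefore chooses each move with probability at least $\rho P^{-d}$, where $\rho=1/(19^dR)$. A link $(a,c)$ arises from $P^d/(|D_j||D_{j'}|)$ moves, and $D_j\subseteq V$. So each user contributes each possible link with probability at least $\rho/(|V||V'|)$, independently of the other users.

\emph{Finding walks.} Let $r=\lceil3/\theta\rceil$ and $\ell=2r+1$. Form $\lceil n^\beta\rceil$ disjoint groups of users, each consisting of $\ell$ batches of $M=\Theta(n^{1-\beta})$ users. By~\eqref{eq:sizes}, for large $n$,
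\[
\frac{M\rho}{\max\{|V|,|V'|\}}\ge\Lambda:=n^{\theta/2}\enspace.
\]
Fix a nonempty $S\subseteq V$, and let $\Gamma(S)\subseteq V'$ be its set of neighbours along the links of one batch. Each $c\in V'$ lies in $\Gamma(S)$ with probability at least $1-\exp(-\Lambda|S|/|V'|)$. Hence $\Ex|\Gamma(S)|\ge\frac12\min\{|V'|,\Lambda|S|\}$, which tends to infinity uniformly in $S$. A user has at most one link, so the events $c\notin\Gamma(S)$ are pairwise negatively correlated, and $\Var|\Gamma(S)|\le\Ex|\Gamma(S)|$. By Chebyshev's inequality,
\[
|\Gamma(S)|\ge\tfrac14\min\{|V'|,\Lambda|S|\}
\]
with probability $1-o(1)$. The same holds with the sides exchanged.

In one group, start from $\{a^*\}$ and take neighbours $2r$ times, using a new batch each time. With probability $1-o(1)$ the inequality holds at every step. As $(\Lambda/4)^r\ge n$, the set reaches a quarter of its side within $r$ steps. It keeps this density afterwards, because $|V|/|V'|$ lies between $\Omega(1)$ and $O(\log n)$. The last batch then joins it to $c^*$ with probability $1-o(1)$. So, with probability at least $1/2$, the group contains a walk of length $\ell$ from $a^*$ to $c^*$ whose links belong to distinct users. If it does, fix one such walk, by a rule that does not look at the coins.

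\emph{Extracting binomial noise.} Call this walk \emph{coherent} if all its tokens lie at the starting ends of their links, or all lie at the finishing ends. The contributions of these two configurations to $H_0$ differ by exactly $w$, since the tokens at interior vertices cancel. Each group independently yields a coherent walk with probability at least $2^{-\ell}$. By the Chernoff bound, the number $N$ of coherent walks is at least $2^{-\ell-1}n^\beta$, except with probability $\exp(-\Omega(n^\beta))$.

Condition on all offsets and moves, on which walks are coherent, and on all coins outside the coherent walks. Then $H_0$ is a fixed vector plus $Bw$, where $B$ is binomial with parameters $N$ and $1/2$. It remains to compare $B+1$ with $B$, as in the binomial mechanism~\cite{dkmmn}. We have
\[
\frac{\Pr[B+1=t]}{\Pr[B=t]}=\frac{t}{N-t+1}\enspace.
\]
If $\gamma_1N\ge16$, this lies in $[e^{-\gamma_1},e^{\gamma_1}]$ whenever $|t-N/2|\le\gamma_1N/8$. By Hoeffding's inequality, each of $B$ and $B+1$ leaves this range with probability at most $2\exp(-\gamma_1^2N/128)$. For $N=\Omega(n^\beta)$ this is $\exp(-\Omega(n^{\beta/3}))$.
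\end{proof}

\subsection{From exact summation to private summation}
\label{sec:laplace}

We distribute discrete Laplace noise among the users as in~\cite{gx,multi}. Only a few users receive a nonzero share, and this is why Theorem~\ref{thm:exact} is enough.

\begin{proof}[Proof of Corollary~\ref{cor:laplace}]
Use the digit protocol with $k=k_d$ and $\eta=1/4$. Since $k_d\ge(d+1)/2$, we have $P\ge\frac12n^{1/2+1/(4d)}$. Put
\[
p=\lceil n^{1/2+1/(8d)}\rceil,\qquad\eps'=\eps-2\gamma,\qquad\vartheta=e^{-\eps'/(dp)}\enspace.
\]
User $i$ rounds each coordinate of $px_i$ to an adjacent integer, at random and without bias, to obtain $\bar x_i\in\{0,\dots,p\}^d$. The user also draws $\nu_i\in\Z^d$, each coordinate of which is an independent difference of two independent variables with generating function $((1-\vartheta)/(1-\vartheta t))^{1/n}$. Summing these nonnegative variables over the users gives $2d$ independent geometric variables. Hence $\nu=\sum_i\nu_i$ has mass function proportional to $\vartheta^{\|\nu\|_1}$. Each user runs the digit protocol on $z_i=\mathrm{clip}(\bar x_i+\nu_i)$, where $\mathrm{clip}$ is the projection onto $[-P,P]^d$. The server outputs $\sum_iz_i/p$.

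Let $G$ be the event that all $2d$ geometric variables are at most $P-p$, and that at most $n^{\alpha_0}-1$ users have $\nu_i\ne0$. The first condition fails with probability at most $2d\vartheta^{P-p}=\exp(-\Omega(n^{1/(8d)}))$. Moreover,
\[
\Pr[\nu_i\ne0]\le2d\left(1-(1-\vartheta)^{1/n}\right)=O(\log n/n)\enspace,
\]
so the second fails with probability $\exp(-\Omega(n^{\alpha_0}))$, by the Chernoff bound. Fix any positive $\alpha<\min\{\alpha_0,1/(8d)\}$.

For privacy, let $\vec x$ and $\vec x\,'$ differ in user $1$, say. Consider the ideal inputs $z_1^*=\mathrm{clip}(\bar x_1+\nu)$ and $z_i^*=\bar x_i$ for $i>1$. On $G$ no clipping takes place, so $\vec z$ and $\vec z\,^*$ have the same sum and differ in at most $n^{\alpha_0}$ users. Applying Theorem~\ref{thm:exact} conditionally on the roundings and the noise gives
\[
\mech{V}(\vec z)\approx_{\gamma,\ \delta_0+\Pr[G^c]}\mech{V}(\vec z\,^*)\enspace,
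\]
both for $\vec x$ and for $\vec x\,'$. Any two values of $\bar x_1$ are within $\ell_1$ distance $dp$, so the two ideal views are related by $\approx_{\eps',0}$. By~\eqref{eq:chain}, the protocol is $(\eps,\exp(-n^\alpha))$-private for large $n$.

Without clipping, the output would be unbiased with MSE at most
\[
\frac{d}{p^2}\cdot\frac{2\vartheta}{(1-\vartheta)^2}+\frac{dn}{4p^2}\le\frac{2d^3}{\eps'^2}+O(n^{-1/(4d)})\enspace,
\]
where we used $\vartheta/(1-\vartheta)^2\le(\log\vartheta)^{-2}$. Clipping occurs only outside $G$, and the error is always at most polynomial in $n$. The MSE is therefore at most $2d^3/\eps^2+n^{-\alpha}$ for large $n$.
\end{proof}

\subsection{The lower bound in dimension at least \texorpdfstring{$2k$}{2k}}
\label{sec:counting}

Both lower bounds add about $\log(1/\delta)$ simulated copies of one user to the shuffle. The copies are sampled from the transcript alone, so adding them is post-processing. In this section and the next, $s^2>0$ is an upper bound on the MSE, and $\mech{E}=\mech{A}(\tau,H)-\sum_lX_l$ is the error on random inputs $X_1,\dots,X_n$.

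\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let the inputs be independent and uniform on the grid $\{0,1/n,\dots,1\}^d$. Given $\tau$, the variables $\Ex[\mech{E}\mid\tau,W_i]-\Ex[\mech{E}\mid\tau]$ are projections of $\mech{E}$ onto mutually orthogonal subspaces. For some $i$, then, this variable has expected squared norm at most $s^2/n$. The analyzer sees $W_i$ only through $Y_i$, so the variable has the form $\phi(\tau,Y_i)-X_i$. We have found a decoder $\phi$ with
\begin{equation}\label{eq:decoder}
\Ex\|\phi(\tau,Y_i)-X_i\|^2\le s^2/n\enspace.
\end{equation}
Extend it arbitrarily to all multisets of $k$ messages.

Let $m=\lfloor\log(1/\delta)/(2\eps+2)\rfloor$. We have $m\le n$, and we may assume $m\ge3$. Let $\mu_x$ be the law of $\tau$ given $X_i=x$. By an \emph{$x$-copy} we mean an independent sample from the law of $Y_i$ given $\tau$ and $X_i=x$, defined arbitrarily if this condition has probability zero.

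Fix grid points $x,x'$. Define a distribution $Q(y,t)$ on pairs $(\tau,H^*)$ as follows. Draw $\tau$ from $\mu_y$, draw the messages of the users other than $i$ from their law given $\tau$, and add $t$ $x$-copies and $m-t$ $x'$-copies. For $t<m$ we have
\[
Q(x',t)\approx_{\eps,\delta}Q(x,t+1)\approx_{\eps,\delta}Q(x',t+1)\enspace.
\]
The first pair arises from real executions with $X_i=x'$ and $X_i=x$, by adding $t$ $x$-copies and $m-t-1$ $x'$-copies. The second pair arises from $\mu_x$ and $\mu_{x'}$ by the same post-processing. So~\eqref{eq:chain} gives, for every event $E$,
\begin{equation}\label{eq:group}
Q(x',0)(E)\le e^{2\eps m}\big(Q(x,m)(E)+2m\delta\big)\enspace.
\end{equation}

Set $\kappa=e^{-4\eps-2}/4$ and $r^2=8e^\eps s^2/(\kappa n)$. Say that a multiset $Y$ of $k$ messages \emph{points to} $x$ if $\|\phi(\tau,Y)-x\|\le r$. Call $\tau$ \emph{good for} $x$ if an $x$-copy fails to point to $x$ with probability at most $\kappa$. Let $N_x$ be the number of $k$-subsets of the messages in $H^*$, counted by position, that point to $x$. Let $E$ be the event that $\tau$ is good for $x$ and $N_x\le m/2$. Under $Q(x,m)$ this requires at least $m/2$ copies to fail, so $Q(x,m)(E)\le2^m\kappa^{m/2}=e^{-(2\eps+1)m}$. By~\eqref{eq:group} and the choice of $m$,
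\[
Q(x',0)(E)\le e^{-m}+2me^{-2m}\le1/4\enspace.
\]

Now let $x$ and $x'$ be independent and uniform on the grid. By~\eqref{eq:decoder} and Markov's inequality, a transcript drawn from $\mu_x$ is not good for $x$ with probability at most $s^2/(\kappa nr^2)=e^{-\eps}/8$. By privacy, for a transcript drawn from $\mu_{x'}$ this probability is at most $1/8+\delta\le1/4$. So under $Q(x',0)$ we have $N_x>m/2$ with probability at least $1/2$, and $\Ex N_x\ge m/4$.

On the other hand, under $Q(x',0)$ the pair $(\tau,H^*)$ is independent of $x$. It contains at most $2kn$ messages, and each $k$-subset points to $x$ with probability at most $(2r+1/n)^d$. Therefore
\[
(2kn)^k(2r+1/n)^d\ge m/4\enspace.
\]
As $d\ge2k$, this gives $r=\Omega(m^{1/d}n^{-k/d})$. Substituting the definition of $r$ gives $s^2=\Omega(n^{1-2k/d}m^{2/d})$.
\end{proof}

\subsection{The lower bound for a single anonymous message}
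\label{sec:single}

Let $d=k=1$, and let the inputs be independent uniform bits. Put $\lambda=\eps+2$ and $m=\lfloor\log(1/\delta)/(2\lambda)\rfloor\le n$. We may assume that $\delta\le1/400$ and $m\ge1$.

For a user $i$, consider the following \emph{copy experiment}. Draw $\tau$. Given $\tau$, independently draw $W_l$ for each $l\ne i$, and $m$ copies $(\xi_1,Z_1),\dots,(\xi_m,Z_m)$ of the pair $W_i=(X_i,Y_i)$. Any one of the copies, together with $\tau$ and the other users, is distributed as a real execution. Let $\omega$ consist of $\tau$, the inputs $X_l$ for $l\ne i$, and a list $y_1,\dots,y_N$ of all $N=n-1+m$ messages in uniformly random order. Let $S=\sum_a\xi_a$.

An \emph{explanation} of $\omega$ consists of bits $\xi\in\{0,1\}^m$ and a bijection $M$ from the senders, meaning the users $l\ne i$ and the copies $a\in[m]$, to the positions $[N]$. Given $\omega$, the true explanation has probability proportional to the weight
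\begin{equation}\label{eq:weight}
\prod_{l\ne i}q_l(y_{M(l)})\prod_{a\in[m]}q^{\xi_a}(y_{M(a)})\enspace,
\end{equation}
where $q_l(y)=\Pr[Y_l=y\mid\tau,X_l]$ and $q^x(y)=\Pr[X_i=x,Y_i=y\mid\tau]$. We show that privacy forces $S$ to be uncertain given $\omega$, while accuracy limits this uncertainty for some $i$.

\begin{lemma}\label{lem:privacy}
For every $i$ we have $\Ex\,\Var[S\mid\omega]\ge me^{-\lambda}/8$.
\end{lemma}

\begin{proof}
We first show that, given $\omega$, the variable $S$ is distributed as a sum of independent Bernoulli variables. A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. Differentiating a stable polynomial, or setting one of its variables to a real number, gives a polynomial that is stable or identically zero~\cite[Lemma~2.4]{wagner}. The polynomial
\[
\prod_{j=1}^N\Big(t_0\,q^0(y_j)+t\,q^1(y_j)+\sum_{l\ne i}w_l\,q_l(y_j)\Big)
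\]
is stable, being a product of nonzero linear forms with nonnegative coefficients. Differentiate it once in each $w_l$, then set every $w_l=0$ and $t_0=1$. By~\eqref{eq:weight}, the result is a positive multiple of $\Ex[t^S\mid\omega]$. This generating function therefore has only real roots, necessarily nonpositive, which proves the claim.

Let $\pi$ be the law of $\xi$ given $\omega$. It is invariant under permutations of the coordinates. Let $\pi_h(\xi)\propto\pi(\xi)e^{hS}$ be its exponential tilt, and let $f(h)$ be the mean of $S$ under $\pi_h$. Then $f'(h)$ is the variance of $S$ under $\pi_h$. Tilting by $h$ multiplies the variance of a Bernoulli variable by at most $e^{|h|}$, so
\begin{equation}\label{eq:tilt}
f(\lambda)-f(-\lambda)\le2e^\lambda\,\Var[S\mid\omega]\enspace.
\end{equation}

Write $\bar\xi$ for $\xi$ with its first bit flipped, and put $\zeta(\omega)=\sum_\xi\max\{0,\pi(\xi)-e^\eps\pi(\bar\xi)\}$. Regard copy $1$ as the real user $i$ and the other copies as post-processing. Privacy shows that the laws of $(\omega,\xi_2,\dots,\xi_m)$ given $\xi_1=0$ and given $\xi_1=1$ are related by $\approx_{\eps,\delta}$. Since $\xi_1$ is uniform, this gives $\Ex\zeta\le\delta$. So $\zeta\le2\delta$ with probability at least $1/2$. For such $\omega$, using $\pi_{\pm\lambda}\le e^{\lambda m}\pi$, we get
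\[
\pi_\lambda(\xi_1=0)\le e^{\eps-\lambda}\,\pi_\lambda(\xi_1=1)+\zeta e^{\lambda m}\le e^{-2}+2\sqrt\delta\le1/4\enspace.
\]
In the same way $\pi_{-\lambda}(\xi_1=1)\le1/4$. By the symmetry of $\pi$ we have $f(\lambda)-f(-\lambda)\ge m/2$, and~\eqref{eq:tilt} gives $\Var[S\mid\omega]\ge me^{-\lambda}/4$.
\end{proof}

\begin{lemma}\label{lem:accuracy}
For every $r\in[n]$ there is a user $i$ for whom
\[
2\,\Ex\,\Var[S\mid\omega]\le r-1+4s^2\big(1+\sqrt{m/r}\big)^2\enspace.
\]
\end{lemma}

\begin{proof}
\emph{Choosing the user.} In a real execution let $\mech{E}_t=\Ex[\mech{E}\mid\tau,W_{t+1},\dots,W_n]$. The differences $\mech{E}_{t-1}-\mech{E}_t$ are orthogonal and $\Ex\mech{E}_t^2\le s^2$. So there is $i\le r$ with $\Ex(\mech{E}_{i-1}-\mech{E}_i)^2\le s^2/r$.

Run the copy experiment for this $i$. The variable $\mech{E}_i$ does not involve user $i$, so it is still defined. Let $R_a$ be the value of $\mech{E}_{i-1}-\mech{E}_i$ when copy $a$ plays user $i$, so that $\Ex R_a^2\le s^2/r$. By independence given $\tau$, averaging over the users $l<i$ leaves a function $\mech{A}'$ of the transcript and the multiset of remaining messages. More precisely,
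\begin{equation}\label{eq:invariant}
\mech{E}_i+R_a+\xi_a=\mech{A}'\big(\tau,\{Z_a,Y_{i+1},\dots,Y_n\}\big)-\sum_{l>i}X_l\enspace.
\end{equation}
We regard all these variables as functions of $\omega$ and the true explanation $(M,\xi)$.

\emph{Switching paths.} Given $\omega$, draw an independent second explanation $(M',\xi')$ from the same law. Start at copy $a$, go to the position $M(a)$, and then to the sender that $M'$ assigns to this position. If that sender is a user $l$, go to $M(l)$ and continue. Stop on reaching a copy. This defines $m$ paths which have no users or positions in common and which end at distinct copies. Renumber the copies in $(M',\xi')$ so that path $a$ ends at copy $a$, and call such a pair of explanations \emph{aligned}. Each aligned pair comes from $m!$ pairs of equal weight. Hence its probability given $\omega$ is proportional to the product of its two weights~\eqref{eq:weight}.

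To \emph{switch} path $a$, exchange between the two explanations the bit of copy $a$ and the positions of all senders on the path. This is an involution on aligned pairs. It preserves the product of the weights and the set of senders on each path. In particular it preserves the law of the aligned pair. It negates $\xi_a-\xi'_a$ and fixes the other such differences, so the differences are orthogonal and
\[
\sum_a\Ex(\xi_a-\xi_a')^2=\Ex\Big(\sum_a\xi_a-\sum_a\xi'_a\Big)^2=2\,\Ex\,\Var[S\mid\omega]\enspace.
\]
Call a path \emph{clean} if it contains no user $l<i$. At most $r-1$ paths are not clean. Let $\chi_a=\xi_a-\xi'_a$ if path $a$ is clean, and $\chi_a=0$ otherwise. The $\chi_a$ are orthogonal for the same reason, and
\begin{equation}\label{eq:clean}
\Sigma:=\sum_a\Ex\chi_a^2\ge2\,\Ex\,\Var[S\mid\omega]-(r-1)\enspace.
\end{equation}

\emph{Using accuracy.} Switching a clean path $a$ only permutes positions among copy $a$ and the users $l>i$. It therefore fixes the right side of~\eqref{eq:invariant}, while it negates $\chi_a$. Hence $\Ex[\chi_a(\mech{E}_i+R_a+\xi_a)]=0$. Switching also shows that $\Ex[\chi_a\xi_a]=-\Ex[\chi_a\xi'_a]$, so $\Ex[\chi_a\xi_a]=\frac12\Ex\chi_a^2$. Summing over $a$, and using orthogonality and the Cauchy--Schwarz inequality,
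\[
\frac\Sigma2=-\Ex\Big[\mech{E}_i\sum_a\chi_a\Big]-\sum_a\Ex[\chi_aR_a]\le s\sqrt\Sigma+s\sqrt{m/r}\,\sqrt\Sigma\enspace.
\]
Thus $\Sigma\le4s^2(1+\sqrt{m/r})^2$, and~\eqref{eq:clean} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $r=\lceil me^{-\lambda}/8\rceil\le n$, so that $r-1\le me^{-\lambda}/8$ and $m/r\le8e^\lambda$. Lemmas~\ref{lem:privacy} and~\ref{lem:accuracy} give
\[
\frac{me^{-\lambda}}8\le4s^2\big(1+\sqrt{8e^\lambda}\big)^2\enspace.
\]
Hence $s^2=\Omega(m)=\Omega(\log(1/\delta))$.
\end{proof}

\end{document}
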